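# Convergence of the extended Auxiliary Problem Principle for nondegenerate and generic variational inequalities on non-polyhedral sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langenberg [14] proved convergence of the *Extended Proximal Auxiliary Problem Principle* (EPAPP) under two restrictions. The operator must have a subdifferential or co-coercivity-like structure, and the curved part of the boundary of the feasible set must not contain line segments.

We remove both restrictions for problems in $\mathbb R^n$ that have a nondegenerate solution. The multi-valued part may be any maximal monotone operator whose domain meets the interior of the feasible set. The single-valued part must satisfy a three-point inequality, for which co-coercivity suffices. The kernel may be any continuous, strongly convex, zone-coercive function. Errors are summable, and the regularization parameters are bounded and stay above a threshold.

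For convex analytic and semidefinite constraints with a Slater point, strict complementarity implies nondegeneracy, and the method converges for almost every constant term for which the problem is solvable. The latter also holds on every semialgebraic feasible set if the operators are locally Lipschitz continuous. Under Langenberg's own operator hypotheses, we obtain convergence for convex analytic constraints without nondegeneracy.

**Key words:** variational inequalities, auxiliary problem principle, Bregman distances, non-paramonotone operators, strict complementarity, generic convergence

**AMS Subject Classifications:** 47H05, 47J20, 65K10, 90C25

## 1 Introduction

Cohen's *Auxiliary Problem Principle* [9] replaces a variational inequality by a sequence of simpler ones, in which part of the operator is frozen at the current iterate. Kaplan and Tichatschke [13] combined it with the Bregman Proximal Point Algorithm (BPPA, see [6, 7]). Their EPAPP-method keeps all iterates in the interior of the feasible set. Its analysis assumes paramonotonicity, which typical saddle-point problems lack.

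Langenberg [14] replaced paramonotonicity by either of two hypotheses, Cases 1 and 2 below. These still exclude skew-symmetric operators in general. His condition on line segments excludes cylinders, products of balls and the semidefinite cone.

Later work has removed such operator hypotheses for particular geometries. In [15] this is done for the BPPA on sets with a special nonlinear structure. Orabona [17] proved convergence of the optimistic multiplicative weights method for smooth convex-concave problems on products of simplices. On polyhedra one may also use other distances [2]. The recent convergence theory of Chen, Fan and So [8] concerns minimization with separable kernels.

For general sets there is an obstacle, identified by Pauwels [18]. Let $h$ be a continuous Legendre function on a convex body. The implication $x^k\to x\Rightarrow D_h(x,x^k)\to0$, on which the classical proofs rest, holds only if the body is a polytope.

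We show that, in the presence of a nondegenerate solution, this implication holds along a suitably selected subsequence. This leads to convergence for arbitrary kernels and arbitrary maximal monotone multi-valued parts, provided the single-valued part satisfies inequality (9) below (Theorem 1(b)). For large classes of feasible sets, almost every solvable problem has such a solution (Theorem 2). We know of no published result of either kind. Theorem 1(a) contains the two cases of [14] under a weaker geometric condition.

Section 2 states the problem and studies nondegeneracy. Section 3 contains the method and the convergence proofs, and Section 4 discusses their scope.

## 2 Statement of Problem & nondegenerate solutions

Let $K\subset\mathbb R^n$ be closed and convex. For $\mathcal F:K\to\mathbb R^n$ and $\mathcal Q:\mathbb R^n\to2^{\mathbb R^n}$, the problem $VI(K,\mathcal F,\mathcal Q)$ asks for $x^*\in K$ and $q^*\in\mathcal Q(x^*)$ with

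$$\langle\mathcal F(x^*)+q^*,\,x-x^*\rangle\ge0\qquad\forall x\in K.\tag{1}$$

We call $(x^*,q^*)$ a *solution pair* and associate with it

$$p^*:=\mathcal F(x^*)+q^*,\qquad w(x):=\langle p^*,x-x^*\rangle .$$

Thus $w\ge0$ on $K$. The letter $C$ denotes positive constants that may change from line to line.

**Assumption A**

- (A.1) Problem (1) has a solution.
- (A.2) $\mathcal F$ is continuous on $K$.
- (A.3) $\mathcal Q$ is maximal monotone and $\operatorname{dom}\mathcal Q\cap\operatorname{int}K\ne\emptyset$.

The closure of $\operatorname{dom}\mathcal Q$ is convex and its relative interior lies in $\operatorname{dom}\mathcal Q$. Moreover, (A.3) makes $\mathcal Q+N_K$ maximal monotone, where $N_K$ is the normal cone operator (see [19, Chapter 12]). We fix $z^0\in\operatorname{int}K\cap\operatorname{ri}(\operatorname{dom}\mathcal Q)$.

**Definition 1 (Kernels).** A *kernel* is a continuous function $h:K\to\mathbb R$ which is continuously differentiable on $\operatorname{int}K$, satisfies $\nabla h(\operatorname{int}K)=\mathbb R^n$, and for which $h-\kappa\|\cdot\|^2$ is convex for some $\kappa>0$. Then

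$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ \ge\ \kappa\|x-y\|^2.\tag{2}$$

No condition on the boundary behaviour of $D_h$, such as (B.5) in [14], is imposed. The kernels used in [14] are included, and so is $\operatorname{tr}(X\log X)+\kappa\|X\|^2$ on the semidefinite cone.

**Definition 2 (Nondegeneracy).** A solution pair is *nondegenerate* if there are vectors $a_1,\dots,a_r$ ($r\ge0$), real numbers $m_j\ge1$, a constant $C$ and a neighbourhood $U$ of $x^*$ such that

$$\Psi(x):=\sum_{j=1}^r|\langle a_j,x-x^*\rangle|^{m_j}$$

satisfies

- (N.1) $\operatorname{dist}(x,K)\le C\,\Psi(x)$ for $x\in U$;
- (N.2) $\Psi(x)\le C\,w(x)$ for $x\in U\cap K$.

Roughly, exponent $1$ belongs to normal directions and larger exponents to curved directions. The directions annihilated by all $a_j$ are flat. The solution need not be unique.

To verify the definition we use a known description of convex analytic functions (cf. Schulz [20]). We include a proof.

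**Lemma 1.** *Let $R:\mathbb R^n\to[0,\infty)$ be convex and real-analytic with $R(0)=0$. Then there are vectors $a_j$ and integers $m_j\ge1$ such that, near $0$, $R(d)$ lies between two positive multiples of $\sum_j|\langle a_j,d\rangle|^{m_j}$.*

*Proof.* By convexity, the sets $V_m=\{d:R(td)=O(|t|^m)\text{ as }t\to0\}$ form a decreasing chain of subspaces, with $V_1=\mathbb R^n$. By analyticity $R$ vanishes on their intersection. A finite convex function that is constant on a line is constant on all parallel lines. We may therefore factor out the intersection and assume that it is $\{0\}$.

Write $V_m=W_m\oplus V_{m+1}$. Choose coordinates $s_j$ with respect to a basis made up of bases of the $W_m$, and put $m_j=m$ for the coordinates belonging to $W_m$. Let $\Psi_0(s)=\sum_j|s_j|^{m_j}$. Convexity gives $R\le C\Psi_0$ near $0$.

Put $S_ts=(t^{1/m_j}s_j)_j$. By the upper bound, the Taylor expansion of $R(S_ts)$ contains no power of $t$ below the first. Hence $t^{-1}R(S_ts)$ converges locally uniformly, as $t\downarrow0$, to a convex polynomial $R_1\ge0$.

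The zero set of $R_1$ is a subspace, and it is invariant under $S_{1/2}$. If it were nontrivial, it would contain an eigenvector $s\in W_m\setminus\{0\}$ of $S_{1/2}$. Then $R(\tau s)=o(\tau^m)$ as $\tau\downarrow0$, so $s\in V_{m+1}$, which is impossible. Thus $R_1$ has a positive minimum on $\{\Psi_0=1\}$, and the lower bound follows. □

Consider now sets of the form

$$K=\{x:\ g_i(x)\le0\ (i\in I),\ \ G(x)\succeq0\}.\tag{3}$$

Here $I$ is finite, the $g_i$ are convex and real-analytic on $\mathbb R^n$, and $G$ is an affine map into the symmetric matrices, with linear part $G_0$. Either type of constraint may be absent. As part of (3) we require a Slater point $\hat x$, that is, $g_i(\hat x)<0$ for all $i$ and $G(\hat x)\succ0$. Then (1) holds if and only if there are $\mu_i\ge0$ and $Z\succeq0$ with

$$p^*=-\sum_i\mu_i\nabla g_i(x^*)+G_0^*Z,\qquad\mu_ig_i(x^*)=0,\qquad ZG(x^*)=0.\tag{4}$$

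The pair is *strictly complementary* if the multipliers can be chosen such that $\mu_i-g_i(x^*)>0$ for all $i$ and $Z+G(x^*)\succ0$.

**Proposition 1.** *On a set of the form (3), every strictly complementary solution pair is nondegenerate.*

*Proof.* Let $d=x-x^*$. For each active $i$ write $g_i(x)=\ell_i(d)+R_i(d)$, where $\ell_i(d)=\langle\nabla g_i(x^*),d\rangle$. Let $\Psi_i$ be the sum of powers that Lemma 1 assigns to $R_i$.

Choose an orthonormal basis and a block partition in which $G(x^*)=\operatorname{diag}(G_{11}(x^*),0)$ and $Z=\operatorname{diag}(0,Z_{22})$, with $G_{11}(x^*)\succ0$ and $Z_{22}\succ0$. The blocks $G_{12}(x)$ and $G_{22}(x)$ are linear in $d$. Put

$$\Psi(x)=\sum_{i\text{ active}}\big(|\ell_i(d)|+\Psi_i(d)\big)+\|G_{12}(x)\|_F^2+\|G_{22}(x)\|_1,$$

where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

For $x\in K$ we have $0\le R_i(d)\le-\ell_i(d)$, and by (4)

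$$w(x)=\sum_{i\text{ active}}\mu_i|\ell_i(d)|+\operatorname{tr}(Z_{22}G_{22}(x)).$$

For $x\in K$ near $x^*$, semidefiniteness gives $\|G_{12}\|_F^2+\|G_{22}\|_1\le C\operatorname{tr}G_{22}$. This proves (N.2).

For arbitrary $x$ near $x^*$ we have $g_i(x)\le C\Psi(x)$. Completing the square with the definite block $G_{11}$ shows that $G(x)\succeq-C\Psi(x)I$. Hence $(1-t)x+t\hat x\in K$ when $t$ is a suitable fixed multiple of $\Psi(x)$. This proves (N.1). □

The next result needs no description by constraints. We call $K$ *definable* if it is definable in an o-minimal structure over the reals [10]. Semialgebraic sets are the basic example. Let $\Pi$ be the Euclidean projection onto $K$.

**Proposition 2.** *If $K$ is definable, there is a Lebesgue null set $\mathcal Z$, depending only on $K$, such that every solution pair with $x^*-p^*\notin\mathcal Z$ is nondegenerate.*

*Proof.* The map $\Pi$ is definable. By $C^2$ cell decomposition [10, Chapter 7], every point outside a null set $\mathcal Z$ has a neighbourhood on which $\Pi$ is $C^2$ and both $\Pi'$ and $I-\Pi'$ have constant rank.

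Let $\zeta=x^*-p^*\notin\mathcal Z$, so that $\Pi(\zeta)=x^*$. Since $\Pi$ is a gradient and both $\Pi$ and $I-\Pi$ are monotone, $\Pi'(\zeta)$ has an orthonormal eigenbasis $a_j$ with eigenvalues $\sigma_j\in[0,1]$. Define $\Psi$ with $m_j=1$ if $\sigma_j=0$ and $m_j=2$ if $0<\sigma_j<1$. Omit the indices with $\sigma_j=1$.

The fibres of $\Pi$ and $I-\Pi$ through $\zeta$ are the convex sets $x^*+N_K(x^*)$ and $\{x\in K:w(x)=0\}-p^*$. By the constant rank theorem they are manifolds near $\zeta$. Being convex, they coincide near $\zeta$ with their affine tangent spaces. For small $\theta>0$ we therefore have:

- If $\sigma_j=0$, then $-p^*\pm\theta a_j\in N_K(x^*)$. Hence $\theta|\langle a_j,x-x^*\rangle|\le w(x)$ on $K$.
- If $\sigma_j=1$, then $x^*+ta_j\in K$ for $|t|\le\theta$.

Let $0<\sigma_j<1$, and put

$$x_t=\Pi(\zeta+ta_j)=x^*+t\sigma_ja_j+O(t^2),$$

$$n_t=\zeta+ta_j-x_t=-p^*+t(1-\sigma_j)a_j+O(t^2).$$

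The first expansion gives $\operatorname{dist}(x^*+ta_j,K)=O(t^2)$. Since $n_t\in N_K(x_t)$ and $w(x_t)\ge0$, every $x\in K$ satisfies

$$\langle n_t,x-x^*\rangle\le\langle n_t,x_t-x^*\rangle\le\langle n_t+p^*,x_t-x^*\rangle=O(t^2).$$

Thus $t(1-\sigma_j)\langle a_j,x-x^*\rangle\le w(x)+Ct^2$ for $x\in K$ near $x^*$. Taking $t$ to be a small fixed multiple of $\langle a_j,x-x^*\rangle$ completes the proof of (N.2).

Finally, convexity of the distance function gives

$$\operatorname{dist}\Big(x^*+\sum_js_ja_j,K\Big)\le\frac1n\sum_j\operatorname{dist}(x^*+ns_ja_j,K).$$

The $j$-th term is $O(|s_j|)$, $O(s_j^2)$ or zero when $\sigma_j=0$, $0<\sigma_j<1$ or $\sigma_j=1$, respectively. This is (N.1). □

## 3 The EPAPP-method and its convergence

Let $h$ be a kernel and let $\mathcal L_y:K\to\mathbb R^n$, $y\in K$, be auxiliary operators. Put

$$\Phi(x,y):=\mathcal F(y)+\mathcal L_y(x)-\mathcal L_y(y).$$

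**Algorithm 1 (EPAPP).** Start from $x^1\in\operatorname{int}K$. Given $x^k$, find $x^{k+1}\in\operatorname{int}K$ and $q^{k+1}\in\mathcal Q^k(x^{k+1})$ with

$$\Phi(x^{k+1},x^k)+q^{k+1}+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)=e^{k+1},\qquad\|e^{k+1}\|\le\delta_k.\tag{5}$$

At interior points, (5) is equivalent to the auxiliary problem $(P^k_\delta)$ of [14]. We omit the stopping test. Let $X:=\operatorname{int}K\cap\operatorname{cl}(\operatorname{dom}\mathcal Q)$.

**Assumption A (continuation)**

- (A.4) $\mathcal Q\subset\mathcal Q^k$, and $\langle q'-q,x-z\rangle\ge-\varepsilon_k$ whenever $q'\in\mathcal Q^k(x)$ and $q\in\mathcal Q(z)$.
- (A.5) Each $\mathcal L_y$ is continuous and monotone, and $\mathcal L_{y^k}(y^{k+1})-\mathcal L_{y^k}(y^k)\to0$ for every convergent sequence $\{y^k\}\subset X$.
- (A.6) $\delta_k,\varepsilon_k\ge0$ and $\sum_k(\delta_k+\varepsilon_k)<\infty$.
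- (A.7) $0<\underline\chi\le\chi_k\le\overline\chi<\infty$.

The method is well defined. Indeed, extend $h$ by $+\infty$. Then $\operatorname{dom}\partial h=\operatorname{int}K$, and $\mathcal Q+(\mathcal L_{x^k}+N_K)+\chi_k\partial h$ is maximal and strongly monotone, hence surjective. The $\varepsilon$-enlargement in (A.4) has its domain in $\operatorname{cl}(\operatorname{dom}\mathcal Q)$ [5]. After discarding $x^1$, we may thus assume that all iterates lie in $X$.

We distinguish three cases, of which the first two come from [14]. In both of them one assumes that there is $\gamma>0$ with

$$\underline\chi>(4\gamma\kappa)^{-1},\qquad\sum_k\max\{0,\chi_k-\chi_{k+1}\}<\infty,$$

and that every solution $x^*$ belongs to a solution pair satisfying

$$\langle\mathcal F(y)-\mathcal L_y(y)+q^*+\mathcal L_y(x^*),y-x^*\rangle\ge\gamma\|\mathcal F(y)-\mathcal L_y(y)-\mathcal F(x^*)+\mathcal L_y(x^*)\|^2\tag{6}$$

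for all $y\in X$. The following conditions refer to these pairs.

**Case 1.** $\mathcal Q=\partial f$ for a proper, convex, lower semicontinuous $f$, the operator $\mathcal Q^k$ is contained in the $\varepsilon_k$-subdifferential of $f$, and

$$\langle\mathcal F(y)+q^*,y-x^*\rangle\ge\gamma\|\mathcal F(y)-\mathcal F(x^*)\|^2\qquad\forall y\in X.\tag{7}$$

**Case 2.** There is $\alpha(x^*)>0$ such that

$$\langle\mathcal F(y)+q-p^*,y-x^*\rangle\ge\alpha(x^*)\|\mathcal F(y)+q-p^*\|^2\qquad\forall y\in\operatorname{int}K,\ q\in\mathcal Q(y).\tag{8}$$

The third case puts no further condition on $\mathcal Q$ and does not use (6).

**Case 3.** There is $\beta\in[0,\underline\chi)$ such that

$$\langle\Phi(x,y)-\mathcal F(z),x-z\rangle\ge-\beta D_h(x,y)\qquad\forall x,y\in\operatorname{int}K,\ z\in K.\tag{9}$$

**Remark 1.** A three-point inequality of this type is used by Bùi and Combettes [4]. Setting $x=y$ shows that (9) makes $\mathcal F$ monotone. The inequality holds in the following situations.

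- All $\mathcal F-\mathcal L_y$ are $\gamma$-co-coercive. Then $\beta=(4\gamma\kappa)^{-1}$ works, by the computation in Lemma 2 below.
- $\mathcal F$ is monotone and $\mathcal L_y=\mathcal F$, which is the BPPA. Then $\beta=0$.
- $K$ is bounded, $\mathcal F$ is monotone with $L$-Lipschitz Jacobian, and $\mathcal L_y(x)=\mathcal F'(y)x$, which is a regularized Newton method. Then $\beta=L\operatorname{diam}(K)/(2\kappa)$.

**Remark 2.** Our formulation of Cases 1 and 2 differs from [14] in two details. The hypotheses are stated on $X$, because the enlargement permits iterates outside $\operatorname{dom}\mathcal Q$. Also, the bound on $\underline\chi$ has to be strict: for $K=\mathbb R$, $h(x)=x^2$, $\mathcal F(x)=x$, $\mathcal Q=\mathcal L_y=0$ and $\chi_k=1/4$, the exact method gives $x^{k+1}=-x^k$.

**Example 1.** Let $K=\{x\in\mathbb R^3:x_2^2+x_3^2\le1\}$, $\mathcal F=\mathcal L_y=0$ and $\mathcal Q(x)=(x_2,-x_1,1)$. Case 3 applies, and the solution $x^*=(0,0,-1)$ is strictly complementary. Neither Case 1 nor Case 2 applies, and the curved boundary consists of lines. All points $x=(t,0,-1)$ satisfy $\langle\mathcal Q(x),x-x^*\rangle=0$, yet only $x^*$ is a solution.

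From now on Assumption A is in force. We write

$$\xi^k=\nabla h(x^k),\quad\lambda_k=\frac1{\chi_{k-1}},\quad v^k=\frac{\xi^{k-1}-\xi^k}{\lambda_k},\quad\Delta_k=D_h(x^k,x^{k-1}),\quad w_k=w(x^k).$$

By (5), $v^k=\Phi(x^k,x^{k-1})+q^k-e^k$. The three-point formula [7] reads

$$D_h(z,x^k)-D_h(z,x^{k-1})+\Delta_k=\lambda_k\langle v^k,z-x^k\rangle\qquad(z\in K).\tag{10}$$

For every $z$ and $q\in\mathcal Q(z)$, (A.4) gives

$$\langle v^k,z-x^k\rangle\le\langle\Phi(x^k,x^{k-1})+q-e^k,z-x^k\rangle+\varepsilon_{k-1}.\tag{11}$$

Let $\eta_k(z)=\lambda_k(\varepsilon_{k-1}+\delta_{k-1}\|x^k-z\|)$. In Case 3, (9)–(11) yield for $z\in K$ and $q\in\mathcal Q(z)$

$$D_h(z,x^k)+(1-\beta\lambda_k)\Delta_k+\lambda_k\langle\mathcal F(z)+q,x^k-z\rangle\le D_h(z,x^{k-1})+\eta_k(z).\tag{12}$$

The first lemma is the Lyapunov argument of [13, 14].

**Lemma 2.** *In each of the three cases, $\{x^k\}$ is bounded, $x^k-x^{k-1}\to0$, $\sum_k\Delta_k<\infty$ and $\Phi(x^k,x^{k-1})-\mathcal F(x^k)\to0$. Moreover:*

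1. *In Cases 1 and 2, $D_h(x^*,x^k)+\lambda_kw_k$ converges for every pair satisfying (6).*
2. *In Case 3, $D_h(x^*,x^k)$ converges and $\sum_kw_k<\infty$ for every solution pair.*

*Proof.* We use a standard fact. If nonnegative numbers satisfy $A_k+B_k\le(1+s_k)A_{k-1}+t_k$ with summable $s_k$ and $t_k$, then $A_k$ converges and $\sum B_k<\infty$. Since $\|x^k-x^*\|\le1+D_h(x^*,x^k)/\kappa$, the term $\eta_k(x^*)$ can be absorbed into such a recursion for large $k$. In Case 3 we apply this to (12) with $(z,q)=(x^*,q^*)$.

In Cases 1 and 2, put $\beta=(4\gamma\kappa)^{-1}$, and let $u$ be the vector inside the norm in (6). Monotonicity of $\mathcal L_y$, (6) and (2) give

$$\begin{aligned}\langle\Phi(x,y)+q^*,x-x^*\rangle&\ge\langle u+p^*,x-x^*\rangle\\&\ge\gamma\|u\|^2+\langle u,x-y\rangle+w(x)-w(y)\\&\ge w(x)-w(y)-\beta D_h(x,y).\end{aligned}$$

Together with (10) and (11), this shows

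$$D_h(x^*,x^k)+\lambda_kw_k+(1-\beta\lambda_k)\Delta_k\le D_h(x^*,x^{k-1})+\lambda_kw_{k-1}+\eta_k(x^*).$$

We have $\lambda_k\le(1+s_k)\lambda_{k-1}$ with summable $s_k$, so the standard fact applies again.

In all cases (2) now gives boundedness and $x^k-x^{k-1}\to0$. If $x^{k_l}$ converges, apply (A.5) to the sequence $x^{k_1-1},x^{k_1},x^{k_2-1},x^{k_2},\dots$. With (A.2), this gives $\Phi(x^{k_l},x^{k_l-1})-\mathcal F(x^{k_l})\to0$. The assertion for the whole sequence follows by boundedness. □

The next lemma is essentially Lemma 3 of [14]. We prove it without any assumption on the geometry of $K$.

**Lemma 3.** *In Cases 1 and 2, every cluster point of $\{x^k\}$ is a solution, and $D_h(x^*,x^k)$ converges for every solution $x^*$.*

*Proof.* Fix a solution $x^*$ and its pair. The sequence $\lambda_k$ converges, and $w_k-w_{k-1}\to0$. By Lemma 2 and (10),

$$\langle\mathcal F(x^k)+q^k,x^k-x^*\rangle\to0.$$

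Let $x^k\to\bar x$ along a subsequence. We claim that $w(\bar x)=0$ and $p^*\in\mathcal F(\bar x)+\mathcal Q(\bar x)$. This makes $\bar x$ a solution. It also gives $w_k\to0$, so that Lemma 2 finishes the proof.

In Case 1, the $\varepsilon$-subgradient inequality and lower semicontinuity give

$$\langle\mathcal F(\bar x)+q^*,\bar x-x^*\rangle+\big[f(\bar x)-f(x^*)-\langle q^*,\bar x-x^*\rangle\big]\le0.$$

Both terms are nonnegative, the first by (7), so both vanish. Hence $\mathcal F(\bar x)=\mathcal F(x^*)$, $q^*\in\partial f(\bar x)$ and $w(\bar x)=0$.

In Case 2, choose $\theta_k\in(0,\frac12)$ with $\theta_k\to0$ and $\varepsilon_{k-1}/\theta_k\to0$. For $0<\tau_k\le\theta_k$, the point

$$z^k=(1-\theta_k-\tau_k)x^k+\theta_kx^*+\tau_kz^0$$

lies in $\operatorname{int}K\cap\operatorname{dom}\mathcal Q$. Take $\tilde q^k\in\mathcal Q(z^k)$ and $q^0\in\mathcal Q(z^0)$. Monotonicity and (A.4) give

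$$\theta_k\langle\tilde q^k,z^k-x^*\rangle\le(1-\theta_k-\tau_k)\langle q^k,x^k-z^k\rangle+\varepsilon_{k-1}+\tau_k\langle q^0,z^0-z^k\rangle.$$

For sufficiently small $\tau_k$, the right-hand side is at most $\theta_k(1-\theta_k)\langle q^k,x^k-x^*\rangle+\varepsilon_{k-1}+\theta_k^2$. Along the subsequence we therefore have $z^k\to\bar x$ and, by (8),

$$\alpha(x^*)\|\mathcal F(z^k)+\tilde q^k-p^*\|^2+w(z^k)\le\langle\mathcal F(z^k)+\tilde q^k,z^k-x^*\rangle\le o(1).$$

The claim follows because the graph of $\mathcal Q$ is closed. □

We turn to Case 3, where this argument is not available, as Example 1 shows. In Lemmas 4–6 we assume Case 3 and fix a nondegenerate solution pair.

Order the exponents increasingly, and delete each $a_j$ that lies in the span of its predecessors. Near $x^*$ this changes $\Psi$ only by a bounded factor. We may thus assume that $a_1,\dots,a_r$ are linearly independent. Complete them to a basis $a_1,\dots,a_n$ with dual basis $d_1,\dots,d_n$, and put

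$$\omega_j=1/m_j\quad(j\le r),\qquad\omega_j=0\quad(j>r).$$

Contracting towards $x^*$ extends (N.2), with a larger constant, to any bounded subset of $K$. Hence

$$|\langle a_j,x^k-x^*\rangle|\le Cw_k^{\omega_j}\qquad(j\le r).\tag{13}$$

Since $w_k\to0$, every cluster point $\bar x$ satisfies $\langle a_j,\bar x-x^*\rangle=0$ for $j\le r$. So (13) also holds with $\bar x$ in place of $x^*$.

Let $H$ be the subspace parallel to the affine hull of $\operatorname{dom}\mathcal Q$, and let $P$ be the orthogonal projector onto $H$. The next lemma shows that $\xi^k$ grows with the same exponents that appear in (13).

**Lemma 4.** *For all $k$ and $j$,*

$$|\langle\xi^k,d_j\rangle|\le Ck^{\omega_j}\qquad\text{and}\qquad\sum_{i=2}^k\|Pv^i\|\le Ck.\tag{14}$$

*Proof.* For $z,z'\in K$ we have

$$\langle\xi^k,z-z'\rangle=D_h(z',x^k)-D_h(z,x^k)+h(z)-h(z')\le D_h(z',x^k)+h(z)-h(z').\tag{15}$$

By (10), (11) and Lemma 2, $D_h(z^0,x^k)\le Ck$. Take $z'=z^0$ in (15) and let $z$ range over a small ball around $z^0$. This gives $\|\xi^k\|\le Ck$.

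Fix a small $\theta\in(0,1]$ and put $x_\pm=x^*\pm\theta k^{-\omega_j}d_j$. Then $x_\pm\in U$ and $\Psi(x_\pm)\le1/k$. By (N.1) there are $z_\pm\in K$ with $\|z_\pm-x_\pm\|\le C/k$. Since $D_h(x^*,x^k)$ is bounded, (15) with $z'=x^*$ yields

$$\pm\theta k^{-\omega_j}\langle\xi^k,d_j\rangle\le\langle\xi^k,z_\pm-x^*\rangle+C\|\xi^k\|/k\le C.$$

This is the first estimate.

The second is trivial if $H=\{0\}$. Otherwise apply (11) at the finitely many points $z^0\pm\rho b\in\operatorname{dom}\mathcal Q$, where $b$ runs through an orthonormal basis of $H$ and $\rho>0$ is small. We obtain

$$\frac{\rho}{\sqrt n}\|Pv^i\|\le C+\langle v^i,x^i-z^0\rangle.$$

Multiply by $\lambda_i$ and sum. By (10), $\sum_{i=2}^k\lambda_i\langle v^i,x^i-z^0\rangle\le D_h(z^0,x^1)$, and (A.7) gives the assertion. □

We now select the subsequence, in the manner of the rising sun lemma of F. Riesz.

**Lemma 5.** *There are a constant $C_0$, a point $\bar x$ and indices $k_\nu\to\infty$ such that $x^{k_\nu}\to\bar x$, $D_h(\bar x,x^{k_\nu})\to0$ and*

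$$\sum_{i=k_\nu}^{l}\big(\nu\,i\,w_i+\|Pv^i\|\big)\le C_0\,(l-k_\nu+1)\qquad\forall l\ge k_\nu.\tag{16}$$

*Proof.* Since $\sum w_i<\infty$, Kronecker's lemma gives $\sum_{i\le k}iw_i=o(k)$. Let $C_0$ exceed the constant in (14). For each fixed $\nu$, the sums

$$\sum_{i=2}^k\big(\nu iw_i+\|Pv^i\|-C_0\big)$$

tend to $-\infty$. Let $k_\nu-1$ maximize them over $k\ge\nu$. Then (16) holds. Pass to a subsequence with $x^{k_\nu}\to\bar x$ and renumber it, which preserves (16).

For $k=k_\nu$, (16) gives $kw_k\le C_0/\nu$. By (13) and (14),

$$|\langle\xi^k,x^k-\bar x\rangle|\le\sum_{j=1}^n|\langle\xi^k,d_j\rangle|\,|\langle a_j,x^k-\bar x\rangle|\le C\sum_{j\le r}(kw_k)^{\omega_j}+C\|x^k-\bar x\|\to0.$$

Continuity of $h$ gives $D_h(\bar x,x^{k_\nu})\to0$. □

We do not yet know that $\bar x$ is a solution, so there is no Fejér inequality for it. As in Orabona's entropic analysis [17], we estimate the defect in that inequality near the cluster point. Here the estimate comes from comparing exit times with the scales $k^{\omega_j}$.

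**Lemma 6.** *The whole sequence $\{x^k\}$ converges to the point $\bar x$ of Lemma 5.*

*Proof.* Suppose not. For each sufficiently small $\rho>0$ and large $\nu$, let $l_\nu$ be the first index after $k_\nu$ with $\|x^{l_\nu}-\bar x\|\ge\rho$. Put

$$W_\nu=\{k_\nu+1,\dots,l_\nu\},\qquad N_\nu=l_\nu-k_\nu.$$

Since $x^k-x^{k-1}\to0$, we have $N_\nu\to\infty$, and $\|x^i-\bar x\|\le2\rho$ for $i\in W_\nu$ and large $\nu$.

Pass to a subsequence, depending on $\rho$, along which each ratio $N_\nu/l_\nu^{\omega_j}$ either is bounded or tends to infinity. Let $J(\rho)$ be the set of those $j$ for which it is bounded. Since $N_\nu\to\infty$, we have $J(\rho)\subset\{1,\dots,r\}$. Choose radii $\rho_m\downarrow0$ for which $J(\rho_m)$ is the same set $J$, and put $V=\operatorname{span}\{a_j:j\in J\}$.

*Step 1: there is $\bar p\in V\cap(\mathcal F(\bar x)+\mathcal Q(\bar x))$.* Fix $\rho=\rho_m$. With $\Lambda_\nu=\sum_{i\in W_\nu}\lambda_i\ge N_\nu/\overline\chi$, define

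$$\bar v_\nu=\frac1{\Lambda_\nu}\sum_{i\in W_\nu}\lambda_iv^i=\frac{\xi^{k_\nu}-\xi^{l_\nu}}{\Lambda_\nu}.$$

For $j\notin J$, (14) gives $|\langle\bar v_\nu,d_j\rangle|\le Cl_\nu^{\omega_j}/N_\nu\to0$. Hence $\operatorname{dist}(\bar v_\nu,V)\to0$. By (16),

$$\|P\bar v_\nu\|\le2C_0\overline\chi/\underline\chi.$$

So $P\bar v_\nu$ has a cluster point $u_m$ in the subspace $P(V)$, and $u_m$ is bounded independently of $m$.

Let $z\in\operatorname{dom}\mathcal Q$ and $q\in\mathcal Q(z)$. Then $z-\bar x\in H$, and

$$\langle P\bar v_\nu,z-\bar x\rangle=\frac1{\Lambda_\nu}\sum_{i\in W_\nu}\lambda_i\langle v^i,z-x^i\rangle+\frac1{\Lambda_\nu}\sum_{i\in W_\nu}\lambda_i\langle v^i,x^i-\bar x\rangle.$$

By (10), the last term is at most $D_h(\bar x,x^{k_\nu})/\Lambda_\nu$, which tends to zero. Estimating the first term by (11) and Lemma 2, we get

$$\langle u_m,z-\bar x\rangle\le\max\{\langle\mathcal F(x)+q,z-x\rangle:\ x\in K,\ \|x-\bar x\|\le2\rho_m\}.$$

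Any cluster point of $\{u_m\}$ has the form $P\bar p$ with $\bar p\in V$. Letting $m\to\infty$ gives

$$\langle\bar p-\mathcal F(\bar x)-q,\ \bar x-z\rangle\ge0$$

for all $(z,q)$ in the graph of $\mathcal Q$. Maximality yields $\bar p-\mathcal F(\bar x)\in\mathcal Q(\bar x)$.

*Step 2: $\sum_{i\in W_\nu}w_i^{\omega_j}\to0$ for $j\in J$.* From here on let $\rho=\rho_1$, with its subsequence. If $\omega_j=1$, the sum is bounded by a tail of a convergent series.

If $0<\omega_j<1$, then $N_\nu\le Cl_\nu^{\omega_j}$ forces $l_\nu\le2k_\nu$ for large $\nu$. By (16), the mean of $w_i$ over $W_\nu$ is at most $2C_0/(\nu k_\nu)$. Jensen's inequality gives

$$\sum_{i\in W_\nu}w_i^{\omega_j}\le N_\nu\Big(\frac{2C_0}{\nu k_\nu}\Big)^{\omega_j}\le C\nu^{-\omega_j}\to0.$$

*Step 3: the contradiction.* Since $\bar p\in V$, (13) gives

$$|\langle\bar p,x^i-\bar x\rangle|\le C\sum_{j\in J}w_i^{\omega_j}.$$

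Apply (12) with $z=\bar x$ and $q=\bar p-\mathcal F(\bar x)$, and sum over $W_\nu$:

$$\kappa\rho_1^2\le D_h(\bar x,x^{l_\nu})\le D_h(\bar x,x^{k_\nu})+C\sum_{j\in J}\sum_{i\in W_\nu}w_i^{\omega_j}+\sum_{i>k_\nu}\eta_i(\bar x).$$

The right-hand side tends to zero by Lemma 5, Step 2 and (A.6). This is impossible. □

For Cases 1 and 2 we use the following condition.

**(S)** $K=\{x:g_i(x)\le0,\ i\in I\}$ for finitely many convex $g_i:\mathbb R^n\to\mathbb R$. Whenever some $g_i$ vanishes on a segment $[z,z']\subset K$, it satisfies $g_i(x+t(z'-z))=g_i(x)$ for all $x$ and $t$.

The condition of [14], that the non-affine constraints vanish on no segment in $K$, implies (S). So does real-analyticity of the $g_i$: an analytic convex function vanishing on a segment vanishes on the whole line, and is therefore constant on all parallel lines.

**Theorem 1.** *Let Assumption A hold, let $h$ be any kernel, and let $\{x^k\}$ be generated by Algorithm 1.*

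**(a)** *If Case 1 or Case 2 holds and $K$ satisfies (S), then $\{x^k\}$ converges to a solution of (1).*

**(b)** *If Case 3 holds and some solution pair is nondegenerate, then $\{x^k\}$ converges to a solution $\bar x$ of (1), and $D_h(\bar x,x^k)\to0$. In particular, this holds in Case 3 if $K$ has the form (3) and some solution pair is strictly complementary.*

*Proof.* (a) We use a feasible-direction estimate in the spirit of Tseng and Bertsekas [21]. Suppose that $\bar x\ne x'$ are cluster points, with midpoint $z$. By Lemma 3 and the identity in (15), $\langle\xi^k,x'-\bar x\rangle$ has a limit $\ell$.

Along a subsequence $x^k\to\bar x$, the points $x^k+\frac12(x'-\bar x)$ eventually lie in $K$. For constraints with $g_i(z)<0$ this follows from continuity. If $g_i(z)=0$, then $g_i$ vanishes on $[\bar x,x']$ and (S) applies.

The gradient inequality and continuity of $h$ now give $\ell/2\le h(z)-h(\bar x)$. By symmetry, $-\ell/2\le h(z)-h(x')$. Adding these contradicts strict convexity. So there is only one cluster point, and by Lemma 3 it is a solution.

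(b) By Lemma 6, $x^k\to\bar x$. That such a limit is a solution is known for the BPPA [15]; the argument here is as follows. For $z\in K$ and $q\in\mathcal Q(z)$, (10), (11) and Lemma 2 give

$$D_h(z,x^k)-D_h(z,x^{k-1})\le\lambda_k\big(\langle\mathcal F(\bar x)+q,z-\bar x\rangle+o(1)\big).$$

Since $D_h\ge0$ and $\lambda_k\ge1/\overline\chi$, we must have $\langle\mathcal F(\bar x)+q,z-\bar x\rangle\ge0$. This inequality persists when an element of $N_K(z)$ is added to $q$. Maximality of $\mathcal Q+N_K$ gives $-\mathcal F(\bar x)\in\mathcal Q(\bar x)+N_K(\bar x)$, so $\bar x$ is a solution.

By Lemma 2, $D_h(\bar x,x^k)$ converges, and by Lemma 5 its limit is zero. The last assertion follows from Proposition 1. □

Next we show that nondegeneracy is typical. For minimization problems, results of this kind are proved in [3, 11, 12], and our arguments follow the same line of thought. Note that (9) is unchanged when a constant is subtracted from $\mathcal F$.

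**Theorem 2.** *Let $\mathcal F$ be continuous and monotone on $K$, and let $\mathcal Q$ be maximal monotone. Consider one of the following families of problems.*

1. *$VI(K,\mathcal F-c,\mathcal Q)$, $c\in\mathbb R^n$, where $K$ has the form (3).*
2. *$VI(K,\mathcal F-c,\mathcal Q)$, $c\in\mathbb R^n$, where $K$ is definable and $\mathcal F$, $\mathcal Q$ are single-valued and locally Lipschitz continuous on $K$.*
3. *$VI(K,\mathcal F-c,\mathcal Q(\cdot+b))$, $(b,c)\in\mathbb R^{2n}$, where $K$ is definable and $\mathcal F$ is locally Lipschitz continuous.*

*For all parameters outside a Lebesgue null set, the problem either is unsolvable or has a nondegenerate solution pair. For these parameters, every sequence generated by Algorithm 1 under Assumption A and Case 3 converges to a solution. The null set does not depend on the kernel, the auxiliary operators, the starting point or the control parameters.*

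*Proof.* By Theorem 1(b), only the statement on nondegeneracy needs proof.

*Family 2.* For a solution pair, $\zeta=x^*-p^*$ satisfies

$$c=(\mathcal F+\mathcal Q)(\Pi\zeta)+\zeta-\Pi\zeta.$$

The right-hand side is a locally Lipschitz function of $\zeta$. It therefore maps the set $\mathcal Z$ of Proposition 2 to a null set.

*Family 3.* The resolvent $\mathcal R=(I+\mathcal Q)^{-1}$ is Lipschitz continuous on $\mathbb R^n$. With $\zeta=x^*-p^*$ and $\zeta'=x^*+b+q^*$, we have

$$(b,c)=\big(\mathcal R\zeta'-\Pi\zeta,\ \ \mathcal F(\Pi\zeta)+\zeta'-\mathcal R\zeta'+\zeta-\Pi\zeta\big).$$

This locally Lipschitz map sends $\mathcal Z\times\mathbb R^n$ to a null set.

*Family 1.* Let $E$ be the set of those $c$ for which the problem is solvable but has no strictly complementary pair. By Proposition 1 it suffices to show that $E$ is null.

The tuples $(x,q,\mu,Z)$ with $x\in K$, $q\in\mathcal Q(x)$ and complementary multipliers $\mu\ge0$, $Z\succeq0$ form a closed set. The strictly complementary tuples form a relatively open subset. By (4), $E$ is the difference of their images under the continuous map

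$$(x,q,\mu,Z)\mapsto\mathcal F(x)+q+\sum_i\mu_i\nabla g_i(x)-G_0^*Z.$$

Both images are $\sigma$-compact, so $E$ is a Borel set. Suppose that it has positive measure.

Let $B$ be a maximal monotone extension of $(\mathcal F+\mathcal Q+N_K)^{-1}$. By Mignot's theorem [16] (see also [1]), at almost every $c\in\operatorname{dom}B$ the set $B(c)$ is a singleton $\{x(c)\}$ and there is a matrix $M$ with

$$\|x'-x(c)-M(c'-c)\|=o(\|c'-c\|),\qquad\text{uniformly in }x'\in B(c').$$

Hence almost every $c\in E$ lies in one of the sets

$$E_j=\{c\in\operatorname{dom}B:\ \|x'-x\|\le j\|c'-c\|\ \text{ if }x\in B(c),\ x'\in B(c'),\ \|c'-c\|<1/j\}.$$

These sets are closed, and $x(\cdot)$ is locally Lipschitz on each of them. There are only finitely many possible active sets and ranks. By inner regularity, there is therefore a compact $E'\subset E$ of positive measure on which $x(\cdot)$ is Lipschitz, while the set $I'$ of active constraints and the rank of $G(x(c))$ are constant.

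Let $Y(c)$ be the orthogonal projector onto $\ker G(x(c))$. Then

$$\mathbf n(c)=\sum_{i\in I'}\nabla g_i(x(c))-G_0^*Y(c)$$

is Lipschitz on $E'$, say with constant $L$. For $t>0$, the point $x(c)$ is a strictly complementary solution for the parameter $c+t\mathbf n(c)$: replace $\mu_i$ by $\mu_i+t$ for $i\in I'$, and $Z$ by $Z+tY(c)$. Thus

$$E'_t:=\{c+t\mathbf n(c):c\in E'\}$$

is disjoint from $E'$.

On the other hand, $|E'_t|\ge(1-tL)^n|E'|$ for $t<1/L$. Both sets lie in the $Ct$-neighbourhood of the compact set $E'$, whose measure tends to $|E'|$ as $t\downarrow0$. This contradicts their disjointness for small $t$. □

Finally, one may ask whether the common hypothesis (6) of Cases 1 and 2 would be enough by itself. It is not, even on a polyhedron and with a unique, nondegenerate solution.

**Example 2.** Identify $\mathbb R^2$ with $\mathbb C$, and let $x=(u,s)\in K=\mathbb R^2\times\mathbb R^4_+$. Put $Mu=(u_1,-u_1,u_2,-u_2)$, $\psi(u)=\min\{\frac14,(|u|-1)^2\}$ and

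$$\mathcal F(x)=\big(\psi(u)(\psi(u)+\mathrm i)u,\ 0\big),\qquad\mathcal Q(x)=\big(M^\top s,\ \tfrac12\mathbf 1-Mu\big),$$

$$h(x)=\tfrac12\|x\|^2-\sum_i\sqrt{s_i}.$$

A solution must satisfy $\psi(u)^2|u|^2+\frac12\sum_is_i=0$ and $Mu\le\frac12\mathbf 1$. Hence $x^*=0$ is the only solution, and it is strictly complementary. With $\mathcal L_y=0$, (6) holds for $\gamma=16/17$. The choice $\chi_k=1$ is admissible, since $\kappa=\frac12$.

Let $u^1=3/2$, $\psi_k=\psi(u^k)$ and $u^{k+1}=(1-\psi_k^2-\mathrm i\psi_k)u^k$. Take $\mathcal Q^k=\mathcal Q$ and solve the $s$-component of (5) exactly. The error is then $e^k=(M^\top s^k,0)$. The numbers $r_k=|u^k|-1\in(0,\frac12]$ satisfy

$$r_k-\tfrac32r_k^4\le r_{k+1}\le r_k-\tfrac14r_k^4.$$

So $\psi_k=r_k^2$ decreases and is of exact order $k^{-2/3}$. Since $\mathrm iu^j=(u^j-u^{j+1})/\psi_j-\psi_ju^j$, summation by parts gives $\sum_{j\le k}u^j=O(k^{2/3})$.

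Each $s$-component of $\nabla h(x^k)$ therefore equals $-k/2+o(k)$. It follows that $s^k=O(k^{-2})$, and the errors are summable. But $|u^k|\to1$, so no cluster point is a solution.

## 4 Concluding Remarks

The convergence proof in [14] first shows that cluster points are solutions and then uses a boundary property of the Bregman distance. In Theorem 1(b) the order is reversed. Convergence is obtained first, from the matching estimates (13) and (14), and optimality of the limit follows. In Case 3, and with a nondegenerate solution, the analysis allows

- an arbitrary maximal monotone, multi-valued and non-paramonotone $\mathcal Q$ satisfying (A.3),
- curved boundaries containing line segments, including semidefinite and second-order cone constraints,
- every kernel in the sense of Definition 1, separable or not,
- summable errors and outer approximations of $\mathcal Q$, as in [14].

Theorem 2 shows that, within its three families, failure of convergence is confined to a null set of problems.

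Degenerate problems in Case 3 are not covered. In particular, Orabona's theorem [17], which needs no strict complementarity but concerns another method, the entropy and simplices, is not a special case of ours. We also obtain no rate of convergence, and the proofs use finite dimension.
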